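\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=25mm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\C}{\mathbb C}
\newcommand{\cA}{\mathcal A}
\newcommand{\cR}{\mathcal R}
\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\pq}{p_{\rm qu}}
\newcommand{\pc}{p_{\rm cl}}
\newcommand{\up}{^{\uparrow}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{\bf Anderson transition for Haar scattering networks of arbitrary widths on chains and trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the unitary network on an infinite, locally finite tree whose edges carry arbitrary numbers of channels and whose vertices scatter by independent Haar unitary matrices. We prove that the spectrum is almost surely pure point, purely singular continuous or purely absolutely continuous according as an explicit reinforced random walk on the tree is positive recurrent, null recurrent or transient. For a half-infinite chain of widths $n_j$, the spectrum is absolutely continuous if the depth-to-width ratio $\sum_j1/n_j$, known from products of rectangular Ginibre matrices, is finite, and singular otherwise. For constant width $n$, the transition occurs at branching number $\Gamma(n)\Gamma(n+1)/\Gamma(n+\frac12)^2$. The main estimate shows that a quantum particle entering through one channel and the reinforced walk have the same mean escape probability up to absolute constant factors.
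\end{abstract}

\section{Introduction and main results}

\subsection{Introduction}

Since the work of Furstenberg and Kesten \cite{FK60}, products of random matrices have become the basic tool for waves in long disordered samples. Let $Y_M=X_M\cdots X_1$ be a product of independent complex Ginibre matrices of sizes $n_j\times n_{j-1}$. Liu, Wang and Wang \cite{LWW23}, see also \cite{ABK19}, found a phase transition for its largest singular values and introduced the depth-to-width ratio (DWR) $\sum_j1/n_j$. Gu \cite{Gu25} showed that this sum is a sharp threshold for rectangular factors: the edge has Airy statistics when it tends to $0$, and Gaussian statistics when it tends to $\infty$.

The DWR is also the resistance of conductances $n_j$ in series, and in the scaling theory of localization \cite{AALR79} resistance is what separates a metal from an insulator. This suggests that the DWR should be the threshold of an Anderson transition. A Ginibre product only propagates forward, so we add backscattering. We also allow the chain to branch.

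Let $\mathcal T$ be an infinite, locally finite tree, possibly with leaves. Give each edge $e$ a width $n_e\in\{1,2,\dots\}$, and let $\mathcal H=\bigoplus_{(u,v)}\C^{n_{uv}}$ be the $\ell^2$ sum over directed edges. Let $S_v$ be independent Haar unitary matrices of size $\sum_{u\sim v}n_{uv}$. The \emph{Haar scattering network} is the unitary operator $U$ on $\mathcal H$ given by
\begin{equation}\label{model}
\big((U\psi)(v,u)\big)_{u\sim v}=S_v\big(\psi(u,v)\big)_{u\sim v}.
\end{equation}
It describes chaotic cavities joined by ideal leads, and is a unitary counterpart of the block random matrix models of \cite{IWZ90}. The closest earlier results are of three kinds.

\begin{itemize}
\item {\bf Chains.} Boumaza and Marin \cite{BM15} excluded absolutely continuous spectrum for a class of random scattering chains of constant width. Sadel \cite{Sad16} found a transition at two-dimensional volume growth on antitrees, where consecutive layers are coupled through one channel. In \cite{Sad21} he obtained absolutely continuous spectrum for growing widths and decaying disorder.

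\item {\bf Trees.} For the Anderson model on regular trees, extended states were established in \cite{Kle98,AW13}, and mobility edges at large degree in \cite{AL25}. Random quantum walks are treated in perturbative regimes in \cite{HJ14,JSW26}. In physics, scattering networks on regular trees go back to \cite{Sha83,CS90}. The recent preprint \cite{Res26} computes the exact branching moment for one-channel wires joined by circular-ensemble vertices, and relates it to a branching walk on the hyperbolic plane.

\item {\bf Classical walks.} Networks in the superconducting class C reduce to classical history-dependent walks \cite{BCC02}. Linearly reinforced walks are tied to a supersymmetric toy model of localization \cite{ST15,PW23}, and to the bottom of the spectrum of a special random Schr\"odinger operator \cite{SZ19}.
\end{itemize}

Our goal is to determine the spectral type of \eqref{model} for every such tree and every choice of widths, critical cases included. To our knowledge, no classification of this generality was available for a model with an Anderson transition.

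\subsection{Main results}

Fix a root $o$. We write $|v|$ for the depth of $v$, and $w<v$ if $w$ is a strict ancestor of $v$. The width of the edge from $v$ to its parent $\bar v$ is $n_v$. The index $c$ runs over the children of the vertex under discussion.

The \emph{reinforced walk} starts at $o$. Each directed edge $(u,v)$ has initial weight $n_{uv}$, and the walk chooses an outgoing edge with probability proportional to its weight. After a step from $u$ to $v$, the weight of the \emph{reversed} edge $(v,u)$ increases by one.

The exits from each vertex form a P\'olya urn. Hence, as in Pemantle \cite{Pem88}, the walk is a mixture of reversible walks, in which the edge $\{\bar v,v\}$ has conductance
\begin{equation}\label{cond}
C_v=\gamma_v\prod_{o<w<v}\frac{\gamma_w}{\gamma'_w},\qquad
\gamma_v\sim{\rm Gamma}(n_v),\quad \gamma_v'\sim{\rm Gamma}(n_v+1),
\end{equation}
all variables being independent. We call the walk \emph{transient} if this electrical network is transient, \emph{positive recurrent} if $\sum_vC_v<\infty$, and \emph{null recurrent} otherwise. These are tail events, so one of them has probability one. Which one does not depend on $o$, since moving the root changes the conductances by factors that take finitely many values.

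\begin{theorem}{\bf (Spectral type)}\label{type}
For every infinite, locally finite tree and all widths, the spectrum of $U$ is almost surely
\begin{itemize}
\item[(i)] pure point, if the reinforced walk is positive recurrent;
\item[(ii)] purely singular continuous, if it is null recurrent;
\item[(iii)] purely absolutely continuous, if it is transient.
\end{itemize}
\end{theorem}

The main estimate concerns transport. Attach to $o$ an additional edge of width $n_o=1$, the \emph{lead}, and enlarge the Haar matrix $S_o$ accordingly. Send in a unit amplitude through the lead and remove whatever comes back out. If $a_t$ is the amplitude that comes out at step $t$, the mean escape probability is
\[
\pq=\E\Big(1-\sum_{t\ge1}|a_t|^2\Big).
\]
Let $\pc$ be the probability that the reinforced walk, having just entered through the lead, never leaves through it.

\begin{theorem}{\bf (Escape probabilities)}\label{escape}
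For every infinite, locally finite tree and all widths,
\[
\tfrac13\,\pc\le\pq\le750\,\pc .
\]
\end{theorem}

To locate the transition, put
\begin{equation}\label{beta}
\beta_n=\frac{\Gamma(n)\Gamma(n+1)}{\Gamma(n+\frac12)^2}=\prod_{k\ge n}\Big(1+\frac1{4k(k+1)}\Big).
\end{equation}
Thus $\beta_1=4/\pi$ and $\frac2{9n}\le\log\beta_n\le\frac1{4n}$.

\begin{theorem}{\bf (Percolation threshold)}\label{perc}
On any such tree, retain each edge $e$ independently with probability $\beta_{n_e}^{-\theta}$. If there is almost surely no infinite cluster for $\theta=1$, then $U$ almost surely has purely singular spectrum. If there is an infinite cluster with positive probability for some $\theta>1$, then $U$ almost surely has purely absolutely continuous spectrum.
\end{theorem}

\begin{theorem}{\bf (DWR threshold)}\label{chain}
Let $\mathcal T$ be the half-line with widths $n_1,n_2,\dots$, and let $\Delta_M=\sum_{j\le M}1/n_j$. Almost surely, the spectrum is purely absolutely continuous if $\Delta_\infty<\infty$, and purely singular if $\Delta_\infty=\infty$. In the second case it is
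\begin{itemize}
\item[(i)] pure point, if $\sum_jn_je^{-\theta\Delta_j}<\infty$ for some $\theta<1$;
\item[(ii)] purely singular continuous, if $\sum_jn_je^{-\theta\Delta_j}=\infty$ for some $\theta>1$.
\end{itemize}
\end{theorem}

For example, let $n_j\sim\kappa j^{d-1}$, the growth of spheres in dimension $d\ge1$. The spectrum is pure point for $d<2$ and absolutely continuous for $d>2$. For $d=2$ it is pure point if $\kappa<\frac12$ and singular continuous if $\kappa>\frac12$.

By Lyons \cite{Lyo90}, the branching number ${\rm br}(\mathcal T)$ is the reciprocal of the critical probability for Bernoulli percolation on $\mathcal T$. For a Galton--Watson tree it equals the mean offspring number almost surely on survival.

\begin{theorem}{\bf (Constant width)}\label{const}
Let all widths equal $n$. Almost surely, the spectrum is purely singular if ${\rm br}(\mathcal T)<\beta_n$, and purely absolutely continuous if ${\rm br}(\mathcal T)>\beta_n$. On a Galton--Watson tree of mean $m\in(1,\infty)$, conditioned to survive, it is almost surely pure point if $m\le\beta_n$, and purely absolutely continuous if $m>\beta_n$.
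\end{theorem}

For the walk, a threshold of this form is due to Lyons and Pemantle \cite{LP92}. For $n=1$, the constant is implicit in the moment computed in \cite{Res26}.

Ginibre products and the DWR both enter the proofs directly. In the recurrent case, the solution of the eigenvalue equation along each ray is, in law, a product of rectangular Ginibre matrices with scalar random normalizations; see \eqref{ginibre}. In Theorem \ref{escape}, an edge of width $n$ acts as a diffusion run for a random time of mean $1/n$, so the mean time along a path is its DWR. We use the Haar distribution and the absence of cycles throughout, and make no claim without them.

\section{Proofs of Theorems \ref{type}--\ref{const}}

Auxiliary Haar matrices and random variables are independent of everything else unless stated otherwise. For a square block matrix $S=(S_{ij})_{i,j=1,2}$ and a matrix $B$ of the size of $S_{22}$, set
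\[
\cA(S,B)=(1-S_{22}B)^{-1}S_{21},\qquad \cR(S,B)=S_{11}+S_{12}B\,\cA(S,B).
\]
If $B$ has size zero, then $\cR=S$. These matrices solve $S(\xi,B\cA\xi)=(\cR\xi,\cA\xi)$, and we say that the second group of channels is \emph{closed by} $B$. For unitary $S$ it follows that
\begin{equation}\label{flux}
1-\cR^*\cR=\cA^*(1-B^*B)\cA .
\end{equation}
Closing by $B_1\oplus B_2$ can be done in two stages, in either order, since this solves the same linear system.

The unitary group is connected and Zariski dense in the general linear group. Therefore:
\begin{equation}\label{zar}
\text{a nonzero polynomial in the entries of a Haar matrix is almost surely nonzero.}
\end{equation}
So for Haar $S$ and a fixed contraction $B$, the matrix $\cR(S,B)$ is almost surely defined and is a contraction. Its law is invariant under left and right unitary multiplication, and depends only on the singular values of $B$.

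Let $v\ne o$, and let $\mathcal H_v$ be the part of $\mathcal H$ on the edges below $v$. Then $U$ maps $\C^{n_v}_{(\bar v,v)}\oplus\mathcal H_v$ unitarily onto $\C^{n_v}_{(v,\bar v)}\oplus\mathcal H_v$. For $|z|<1$ and prescribed $\psi_v:=\psi(\bar v,v)$, a Neumann series gives a unique $\ell^2$ solution of $\psi=zU\psi$ on the second space. Define the \emph{reflection matrix} by $\psi(v,\bar v)=R_v(z)\psi_v$. It is a holomorphic contraction. With $B_v=\bigoplus_cR_c$,
\begin{equation}\label{rec}
R_v(z)=\cR(zS_v,B_v(z)),\qquad (\psi_c)_c=\cA(zS_v,B_v(z))\psi_v .
\end{equation}

Multiplying all $S_w$ by $\zeta$, where $|\zeta|=1$, preserves their law and replaces $z$ by $\zeta z$. By the theorems of Fatou and Fubini, the radial limit $R_v:=R_v(1-)$ therefore exists almost surely. As $S_v$ is independent of $B_v$, \eqref{zar} shows that \eqref{rec} passes to this limit. When the lead is attached, all this applies to $v=o$ as well, and $R_o(z)=\sum_ta_tz^t$. Parseval's identity and rotation invariance give
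\begin{equation}\label{pq}
\pq=\E\big(1-|R_o|^2\big).
\end{equation}

\subsection{Proof of Theorem \ref{type}}

\begin{proof}[Proof of Theorem \ref{type}]
We use Theorem \ref{escape}, whose proof does not depend on Theorem \ref{type}.

\medskip
\textbf{Step 1: A zero--one law.}

If $B$ is a non-unitary contraction, then $(1-B^*B)\cA(S,B)$ is a nonzero rational function of $S$, as one sees by taking $S_{22}=0$. By \eqref{flux} and \eqref{zar}, almost surely $R_v$ is unitary if and only if $B_v$ is. Hence the event that all $R_v$ with $|v|=L$ are unitary does not depend on $L\ge1$, up to null sets. It has probability zero or one by Kolmogorov's law.

The matrix $B_o$ is the same with or without the lead, and $\pc>0$ exactly when the walk is transient. Theorem \ref{escape} and \eqref{pq} thus give the following alternative. In the transient case $B_o$ is almost surely non-unitary. In the recurrent case all $R_v$ are almost surely unitary.

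\medskip
\textbf{Step 2: Reduction to one boundary point.}

From now on there is no lead. Since the root and the order of the channels are arbitrary, it suffices to find the spectral type of the first basis vector $\delta$ on the edges leaving $o$. Let $P$ be the projection onto $\delta$. Put $M(z)=zS_oB_o(z)$, split off its first row and column, and define
\[
b(z)=\cR(M(z),I),\qquad \xi(z)=\big(1,\cA(M(z),I)\big).
\]
Take $\xi(z)$ as the values on the edges leaving $o$, and extend it by the $\ell^2$ solutions in the subtrees to a vector $\psi(z)\in\mathcal H$. Then
\begin{equation}\label{eig}
zU\psi(z)=\psi(z)-(1-b(z))\delta,\qquad \langle\delta,\psi(z)\rangle=1 .
\end{equation}
Consequently
\begin{equation}\label{norm}
1-|b(z)|^2=(1-|z|^2)\|\psi(z)\|^2,\qquad \langle\delta,(1-zU)^{-1}\delta\rangle=\frac1{1-b(z)} .
\end{equation}

For $|\omega|=1$, the operator $U_\omega=(1+(\bar\omega-1)P)U$ has the same law as $U$, and its function is $\bar\omega b$. The spectral measure $\sigma_\omega$ of $U_\omega^*$ at $\delta$ thus satisfies
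\[
\int\frac{d\sigma_\omega(\zeta)}{1-\bar\zeta z}=\frac1{1-\bar\omega b(z)} .
\]
These are the Aleksandrov--Clark measures of $b$, and $b(0)=0$. Write $b(\zeta)$ for radial limits, and let $J(\zeta)=\liminf_{t\uparrow1}(1-|b(t\zeta)|^2)/(1-t^2)$. We use three standard facts \cite[Chapter 9]{CMR06}, which form the unitary version of the Simon--Wolff criterion \cite{SW86}.
\begin{itemize}
\item The average of $\sigma_\omega$ over $\omega$ is normalized Lebesgue measure.
\item The absolutely continuous part of $\sigma_\omega$ has density $(1-|b|^2)/|\omega-b|^2$. Its singular part is carried by $\{\zeta:b(\zeta)=\omega\}$.
\item A point $\zeta$ is an atom of $\sigma_\omega$ if and only if $b(\zeta)=\omega$ and $J(\zeta)<\infty$.
\end{itemize}
A boundary property of $b$ that holds almost surely at $\zeta=1$ holds almost surely at almost every $\zeta$, by rotation invariance. By the first fact, the exceptional set is $\sigma_\omega$-null for almost every $\omega$. Since $\sigma_\omega$ has the law of $\sigma_1$, we conclude that $\sigma_1$ is almost surely
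\begin{equation}\label{crit}
\begin{cases}
\text{absolutely continuous},&\text{if }|b(1)|<1\text{ a.s.},\\
\text{pure point},&\text{if }|b(1)|=1\text{ and }J(1)<\infty\text{ a.s.},\\
\text{singular continuous},&\text{if }|b(1)|=1\text{ and }J(1)=\infty\text{ a.s.}
\end{cases}
\end{equation}
By \eqref{zar} and \eqref{rec}, $\xi(t)$ and $\psi(t)$ almost surely have coordinatewise limits $\xi$ and $\psi$ as $t\uparrow1$. Moreover $1-|b(1)|^2=\langle\xi,(1-B_o^*B_o)\xi\rangle$.

\medskip
\textbf{Step 3: The transient case.}

Condition on the non-unitary matrix $B_o$. As a rational function of $S_o$ near the zero matrix,
\[
\xi=\delta+(1-P)S_oB_o\delta+O(\|S_o\|^2).
\]
Suppose that $(1-B_o^*B_o)\xi$ vanished identically. The constant term gives $(1-B_o^*B_o)\delta=0$, so $B_o\delta\ne0$. The linear term then shows that $1-B_o^*B_o$ also vanishes on $\delta^\perp$, a contradiction. By \eqref{zar}, $|b(1)|<1$ almost surely, which proves (iii).

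\medskip
\textbf{Step 4: The recurrent case.}

Now $|b(1)|=1$. By \eqref{norm} and Fatou's lemma, $J(1)\ge\|\psi\|^2$. Conversely, if $\psi\in\mathcal H$, then \eqref{eig} gives $U_\omega\psi=\psi$ for $\omega=b(1)$. Then $\sigma_\omega$ has an atom at $1$, so $J(1)<\infty$. Thus $J(1)<\infty$ if and only if $\psi\in\mathcal H$. To find the law of $\psi$ we use the following lemma.

\begin{lemma}\label{closed}
Let $S$ be Haar of size $n+k$. Then $\cR(S,I_k)$ is Haar of size $n$. For fixed $\xi\in\C^n$, the vector $\cA(S,I_k)\xi$ has the law of $X\xi/\sqrt{\gamma'}$, where $X$ is a $k\times n$ standard complex Ginibre matrix and $\gamma'\sim{\rm Gamma}(n+1)$.
\end{lemma}

The matrices $\tilde S_v=S_v(I\oplus B_v)$ and $\tilde S_o=S_oB_o$ are independent and Haar. Indeed, those at a given depth are so conditionally on all deeper $S_w$. Also $\cA(S_v,B_v)=\cA(\tilde S_v,I)$. By Lemma \ref{closed}, all coordinates of $\xi$ are almost surely nonzero. Given $\xi$, the family $(\psi_v)$ has the law of the solution of
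\begin{equation}\label{ginibre}
\psi_c=X_c\psi_v/\sqrt{\gamma_v'}\qquad(v\ne o),
\end{equation}
with independent $n_c\times n_v$ Ginibre matrices $X_c$.

The ratios $\gamma_c=\|X_c\psi_v\|^2/\|\psi_v\|^2$ are independent ${\rm Gamma}(n_c)$ variables, independent of the $\gamma'_w$. Hence $\|\psi_c\|^2/\|\psi_v\|^2=\gamma_c/\gamma'_v=C_c/C_v$. Since all $R_v$ are unitary, $\|\psi\|^2=2\sum_v\|\psi_v\|^2$. The root has finitely many children, so this sum is finite exactly when $\sum_vC_v$ is. Now (i) and (ii) follow from \eqref{crit}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{closed}]
The first assertion is known \cite{Ner02}, and the second is related to the law of the time-delay matrix \cite{BFB97}. The matrix $\cR$ is unitary by \eqref{flux}. Multiplying $S$ on the left by $V\oplus I$ multiplies $\cR$ by $V$, so $\cR$ is Haar.

Conjugating $S$ by $V_1\oplus V_2$ replaces $\cA$ by $V_2\cA V_1^*$. So the law of $\cA\xi$ is unitarily invariant, and is determined by that of its first coordinate. Closing the other $k-1$ channels first, we may assume $k=1$.

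Then $d=S_{22}$ has density $\frac n\pi(1-|d|^2)^{n-1}$. Write $(1+d)/(1-d)=y+ix$, so that $y=(1-|d|^2)/|1-d|^2=\|\cA\|^2$. The density of $(x,y)$ is proportional to $y^{n-1}((1+y)^2+x^2)^{-n-1}$. That of $y$ is therefore proportional to $y^{n-1}(1+y)^{-2n-1}$, which is the law of $\|X\|^2/\gamma'$. The direction of the row $\cA$ is uniform and independent of its norm, and the claim follows.
\end{proof}

\subsection{Proof of Theorem \ref{escape}}

\begin{proof}[Proof of Theorem \ref{escape}]
The lead is now attached, with $n_o=1$, $\gamma_o\sim{\rm Gamma}(1)$ and $\gamma_o'\sim{\rm Gamma}(2)$.

\medskip
\textbf{Step 1: An edge as a diffusion.}

Let $m_\alpha(z)=(\alpha+z)/(1+\bar\alpha z)$, and let $\alpha_n$ have density $\frac n\pi(1-|\alpha|^2)^{n-1}$ on the unit disc. For a contraction $B$ of size $k$, let $f_B=\cR(\hat S,B)$, where $\hat S$ is Haar of size $1+k$. Write $[g]=\diag(g,1,\dots,1)$, the size being clear from the context.

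\begin{lemma}\label{one}
Let $S$ be Haar of size $n+k$.
\begin{itemize}
\item[(a)] For a contraction $B$ of size $k$, $f_{\cR(S,B)}$ has the law of $m_{\alpha_n}(f_B)$.
\item[(b)] For $k\ge1$ and $|g|\le1$, the singular values of $\cR(S,[g])$ have the law of those of $[m_{\alpha_n}(g)]$.
\end{itemize}
\end{lemma}

Put $\lambda_k=k(k+1)$ and $\tau_n=\sum_{k\ge n}e_k$, with independent exponential variables $e_k$ of rates $\lambda_k$. Then $\E\tau_n=1/n$. All our comparisons along an edge come from the next lemma.

\begin{lemma}\label{ladder}
Let $\eta_t$ be a diffusion with generator $\cL$, killed on leaving an open set, and let functions take the value $0$ after killing. Suppose that $C^2$ functions $\phi_k\ge0$ converge locally uniformly to $\phi$ and satisfy
\[
\cL\phi_k\le\lambda_k(\phi_k-\phi_{k+1}),\qquad k\ge n.
\]
Then $\phi_n(x)\ge\E_x\phi(\eta_{\tau_n})$. If there is no killing and the $\phi_k$ are uniformly bounded, the same holds with the differential inequality and the conclusion both reversed.
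\end{lemma}

We use two diffusions. The first is hyperbolic Brownian motion $Z_t$ on the disc, with generator $\cD=\frac14(1-|z|^2)^2\nabla^2$. It does not explode and does not hit points. On radial functions, with $|z|=\tanh(r/2)$ and $y=|z|^2/(1-|z|^2)$,
\[
\cD=\partial_r^2+\coth r\,\partial_r=\cG+y\partial_y^2,\qquad \cG:=y^2\partial_y^2+(2y+1)\partial_y .
\]
Set $K_n\phi(z)=\E_z\phi(Z_{\tau_n})$. The second diffusion has generator $\cL_+=\partial_x^2-\partial_x$ on $(0,\infty)$ and is killed at $0$. Let $H_n$ be the corresponding operator at time $\tau_n$. Finally, set
\[
J_kF(y)=\E F\Big(\frac{1+\gamma'y}{\gamma}\Big),\qquad \gamma\sim{\rm Gamma}(k),\quad\gamma'\sim{\rm Gamma}(k+1).
\]

\begin{lemma}\label{ident}
{\rm(a)} For radial $\phi\ge0$ and $|z|<1$, $K_n\phi(z)=\E\phi(m_{\alpha_n}(z))$.

{\rm(b)} If $F(y)=1/(u+y)$ or $F(y)=e^{-p/y}$, with $u,p>0$, then on $[0,\infty)$
\[
\cG J_kF=J_k\cG F=\lambda_k(J_kF-J_{k+1}F).
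\]
\end{lemma}

\textbf{Step 2: Truncation.}

Fix $L\ge1$. At depth $L$ set $R_v^{(L)}=0$, $W_v\up=\infty$ and $h_v\up\equiv1$. For $|v|<L$ define
\begin{equation}\label{three}
\begin{aligned}
B_v^{(L)}&=\textstyle\bigoplus_cR_c^{(L)},& R_v^{(L)}&=\cR(S_v,B_v^{(L)}),\\
W_v&=\textstyle\sum_cW_c\up,& W_v\up&=\gamma_vW_v/(W_v+\gamma_v'),\\
h_v&=1-\textstyle\prod_c(1-h_c\up),\qquad& h_v\up&=H_{n_v}h_v .
\end{aligned}
\end{equation}
Let $\pq^{(L)}=\E(1-|R_o^{(L)}|^2)$ and $\pc^{(L)}=\E[W_o/(W_o+\gamma_o')]$.

By the series and parallel laws, $W_o$ is the effective conductance in \eqref{cond} from $o$ to the parents of the vertices at depth $L$. The lead has conductance $\gamma_o'$. Hence $\pc^{(L)}\to\pc$.

For $|z|<1$, $R_o(z)$ is a holomorphic function of $(R_w(z))_{|w|=L}$. This family is independent of $(S_v)_{|v|<L}$, and its law is invariant under multiplication by a common phase. The mean value property, followed by $z\uparrow1$, gives
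\[
R_o^{(L)}=\E\big[R_o\,\big|\,S_v,\ |v|<L\big].
\]
So $\pq^{(L)}\to\pq$ by martingale convergence and \eqref{pq}. As $5e^5<750$, it suffices to prove
\begin{equation}\label{sandwich}
\tfrac13\pc^{(L)}\le\pq^{(L)}\le5h_o(5)\le5e^5\pc^{(L)} .
\end{equation}
We drop the superscript $(L)$ from $R_v$ and $B_v$.

\medskip
\textbf{Step 3: The first inequality.}

We show that concentrating all transmission in one channel can only increase reflection. Let $\mathcal P_n$ be the class of real continuous functions on the $n\times n$ contractions that are plurisubharmonic in the interior and depend only on the singular values.

\begin{lemma}\label{psh}
If $F\in\mathcal P_n$, then $F(R)\le F([\det R])$. If $S$ is Haar of size $n+k$, then $\tilde F(B)=\E F(\cR(S,B))$ belongs to $\mathcal P_k$.
\end{lemma}

Put $g_v=0$ at depth $L$. For $|v|<L$ put $g_v=m_{\alpha(v)}(\prod_cg_c)$, with independent $\alpha(v)$ distributed as $\alpha_{n_v}$. We claim that $\E F(R_v)\le\E F([g_v])$ for all $F\in\mathcal P_{n_v}$.

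At depth $L$ this follows from Lemma \ref{psh}, and at a leaf of smaller depth both matrices are unitary. For any other vertex, apply the induction hypothesis to one child at a time, then Lemma \ref{psh} and Lemma \ref{one}(b):
\[
\E F(R_v)=\E\tilde F\Big(\bigoplus_cR_c\Big)\le\E\tilde F\Big(\bigoplus_c[g_c]\Big)\le\E\tilde F\Big(\Big[\prod_cg_c\Big]\Big)=\E F([g_v]).
\]
Taking $F(z)=|z|^2$ at the root gives $\pq^{(L)}\ge\E(1-|g_o|^2)$.

For random variables in $[0,\infty]$, write $W\succeq W'$ if
\[
\E\frac W{1+uW}\ge\E\frac{W'}{1+uW'}\qquad\text{for all }u>0.
\]
This order is preserved by $W\mapsto W+w$ and by $W\mapsto\gamma W/(W+\gamma')$, for $w\ge0$ and $\gamma,\gamma'>0$ independent of $W,W'$. Indeed, composing a test function with either map gives a constant plus a nonnegative multiple of another test function.

For $F(y)=1/(u+y)$, the functions $J_kF$ are convex, are bounded by $1/u$, and converge locally uniformly to $F$. By Lemma \ref{ident}(b),
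\[
\cD J_kF\ge\cG J_kF=\lambda_k(J_kF-J_{k+1}F).
\]
So Lemma \ref{ladder} gives $K_nF\ge J_nF$. By Lemma \ref{ident}(a), this says that
\[
|m_{\alpha_n}(z)|^{-2}-1\ \succeq\ \frac{\gamma W}{W+\gamma'},\qquad W=|z|^{-2}-1,
\]
where $\gamma,\gamma'$ have parameters $n,n+1$. For $|z|=1$ both sides vanish. Since $|\prod_cg_c|^{-2}-1\ge\sum_c(|g_c|^{-2}-1)$, induction yields $|g_v|^{-2}-1\succeq W_v\up$. Taking $u=1$ at the root,
\[
\E(1-|g_o|^2)\ge\E\frac{W_o\up}{1+W_o\up}\ge\E\frac{\gamma_o}{1+\gamma_o}\;\E\frac{W_o}{W_o+\gamma_o'}\ge\tfrac13\pc^{(L)}.
\]
The last step uses $\E[\gamma_o/(1+\gamma_o)]\ge(\E\gamma_o)^2/\E[\gamma_o(1+\gamma_o)]=\frac13$.

\medskip
\textbf{Step 4: The second inequality.}

For a contraction $B$ and $0<|z|<1$, define
\[
\Phi_B(z)=\E\min\big(\log|z|^{-2},\log|f_B|^{-2}\big),\qquad Q_B(z)=\frac{\Phi_B(z)}{\log|z|^{-2}}\in[0,1].
\]
The law of $f_B$ is rotation invariant, so Jensen's formula gives $\Phi_B(z)=\E\log|m_{-z}(f_B)|^{-2}$. The quantity $|m_{-z}(f)|$ is unchanged when the same automorphism of the disc is applied to $z$ and $f$. Hence Lemmas \ref{one}(a) and \ref{ident}(a) give the exact rule for an edge of width $n$:
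\begin{equation}\label{series}
\E\Phi_{\cR(S,B)}(z)=\E\Phi_B(m_{-\alpha_n}(z))=K_n\Phi_B(z).
\end{equation}
At a branch point we have a correlation inequality.

\begin{lemma}\label{parallel}
For all contractions $B_1,B_2$, we have $1-Q_{B_1\oplus B_2}\ge(1-Q_{B_1})(1-Q_{B_2})$.
\end{lemma}

We also use that, for $a_c,a_c'\in[0,1]$ and $\rho\ge1$,
\begin{equation}\label{elem}
a_c'\le\rho a_c\ \text{ for all }c\quad\Longrightarrow\quad1-\prod_c(1-a_c')\le\rho\Big(1-\prod_c(1-a_c)\Big).
\end{equation}
This holds because $t\mapsto1-\prod_c(1-ta_c')$ is concave on $[0,1]$ and vanishes at $0$.

Let $\mathcal K$ be the class of nondecreasing functions $h:(0,\infty)\to[0,1]$ for which $h(x)/(xe^{x/2})$ is nonincreasing. Such functions are continuous. Put
\[
\varphi(r)=2e^{-r}\big(6-\log(1-e^{-2r})\big),\qquad h^\sharp(z)=\varphi(r)h(r+4).
\]

\begin{lemma}\label{barrier}
On the punctured disc, $\varphi(r)\ge\log|z|^{-2}$. If $h\in\mathcal K$, then $H_nh\in\mathcal K$ and $K_nh^\sharp\le(H_nh)^\sharp$.
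\end{lemma}

By this lemma and \eqref{elem}, all $h_v$ and $h_v\up$ belong to $\mathcal K$. We claim that
\[
\E\Phi_{R_v}\le(h_v\up)^\sharp,\qquad \E\Phi_{B_v}\le h_v^\sharp .
\]
The first bound holds at depth $L$, since $\Phi_B\le\log|z|^{-2}\le\varphi$. Suppose it holds for the children of $v$. Lemma \ref{parallel} and independence give $\E Q_{B_v}\le1-\prod_c(1-\E Q_{R_c})$. The second bound at $v$ then follows from \eqref{elem} with $\rho=\varphi(r)/\log|z|^{-2}$. The first bound at $v$ follows from \eqref{series} and Lemma \ref{barrier}.

Now take $r=1$, where $\log|z|^{-2}>1$ and $\varphi(1)<5$. Since $R_o$ has the law of $f_{B_o}$ and $1-|f|^2\le\min(1,\log|f|^{-2})$, we obtain
\[
\pq^{(L)}\le\E\Phi_{B_o}(z)\le5h_o(5).
\]

\textbf{Step 5: The third inequality.}

Put $p=(e^x-1)/2$, so that $\cL_+=(p+\frac12)^2\partial_p^2$. The function $F(y)=e^{-p/y}$ satisfies $\cG F=p(p+1)\partial_p^2F$. For fixed $W\in(0,\infty]$, the function $q_k=1-J_kF(1/W)$ is concave in $p$. By Lemma \ref{ident}(b),
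\[
\cL_+q_k\le p(p+1)\partial_p^2q_k=\lambda_k(q_k-q_{k+1}).
\]
Also $q_k\to1-e^{-pW}$ locally uniformly in $p>0$. Lemma \ref{ladder} gives
\[
H_n\big[1-e^{-pW}\big]\le1-\E\exp\Big(-\frac{p\gamma W}{W+\gamma'}\Big),
\]
where $\gamma,\gamma'$ have parameters $n,n+1$. This is trivially true for $W=0$ too. Induction in \eqref{three} now shows that $h_v(x)\le1-\E e^{-pW_v}$.

Finally, by Jensen's inequality and $\E\gamma_o'=2$, for fixed $W$ we have
\[
1-e^{-pW}\le\min(1,pW)\le(1+2p)\frac W{W+2}\le e^x\,\E\frac W{W+\gamma_o'} .
\]
Thus $h_o(5)\le e^5\pc^{(L)}$, which completes the proof of \eqref{sandwich}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{one}]
Rotating its first column shows that a unitary matrix of size $1+n$ can be written as
\[
\hat S=(1\oplus V_1)(\Theta\oplus I_{n-1})(1\oplus V_2),\qquad
\Theta=\begin{pmatrix}\alpha&\sqrt{1-|\alpha|^2}\\ \sqrt{1-|\alpha|^2}&-\bar\alpha\end{pmatrix}.
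\]
Here $\alpha=\hat S_{11}$, which has the law of $\alpha_n$ when $\hat S$ is Haar.

(a) Let $R=\cR(S,B)$. Then $\cR(\hat S,R)=\cR(\Theta\oplus I,V_2RV_1)$, and given $\hat S$ the matrix $V_2RV_1$ has the law of $R$. Moreover,
\[
\cR(\Theta\oplus I,R)=\cR(\Theta,f)=m_\alpha(f),\qquad f=\cR(R,I_{n-1})=\cR(S,I_{n-1}\oplus B).
\]
Closing the $n-1$ channels first leaves a Haar matrix of size $1+k$, by Lemma \ref{closed}. So $f$ has the law of $f_B$.

(b) By Lemma \ref{closed} we may assume $k=1$. The same decomposition, with the last channel distinguished, gives $\cR(S,g)=V_1[m_{-\bar\alpha}(g)]V_2$ with unitary $V_1,V_2$. Finally, $-\bar\alpha$ has the law of $\alpha_n$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{ladder}]
By It\^o's formula, the process
\[
e^{-\lambda_kt}\phi_k(\eta_t)+\int_0^t\lambda_ke^{-\lambda_ks}\phi_{k+1}(\eta_s)\,ds,
\]
stopped on leaving a compact set, is a nonnegative supermartingale. Exhausting the open set gives $\phi_k(x)\ge\E_x\phi_{k+1}(\eta_{e_k})$. By iteration, $\phi_n(x)\ge\E_x\phi_k(\eta_{\tau_n-\tau_k})$. Now let $k\to\infty$, using continuity of paths and Fatou's lemma. For the reversed statement, apply this to $C-\phi_k$ with a large constant $C$.
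\end{proof}

\begin{proof}[Proof of Lemma \ref{ident}]
(a) This is a probabilistic form of Berezin's product formula \cite{Ber75}. The density of $\alpha_k$ with respect to hyperbolic area is $\pi_k=\frac k{4\pi}(1+y)^{-k-1}$, and differentiation gives $\cD\pi_k=\lambda_k(\pi_k-\pi_{k+1})$.

For smooth compactly supported $\phi\ge0$, the function $\phi_k(z)=\E\phi(m_z(\alpha_k))$ is the hyperbolic convolution of $\phi$ with the radial kernel $\pi_k$. So the $\phi_k$ satisfy the same equations, and they converge locally uniformly to $\phi$. Lemma \ref{ladder}, in both directions, shows that $Z_{\tau_n}$ started at $z$ has the law of $m_z(\alpha_n)$. It remains to note that $|m_z(\alpha)|=|m_\alpha(z)|$.

(b) Let $y'=(1+\gamma'y)/\gamma$, $\Xi=F(y')$, $D=\gamma\partial_\gamma$ and $D'=\gamma'\partial_{\gamma'}$. In both cases $\Xi$ is smooth, with polynomially bounded derivatives, for $\gamma,\gamma',y\ge0$. By integration by parts, multiplication by $\gamma$ under the expectation can be replaced by $k+D$, and multiplication by $\gamma'$ by $k+1+D'$. Since $\lambda_kJ_{k+1}F=\E[\gamma\gamma'\Xi]$, we get
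\begin{equation}\label{ibp}
\lambda_k(J_kF-J_{k+1}F)=-\E\big[((k+1)D+kD'+DD')\Xi\big].
\end{equation}
On the other hand, $D\Xi=-y'F'(y')$, $D'\Xi=y\partial_y\Xi$ and $F'(y')=-\gamma(D+D')\Xi$. Therefore
\[
\cG_y\Xi=(D'^2+D')\Xi-\gamma'(D+D')\Xi,\qquad
(\cG F)(y')=(D^2-D)\Xi-\gamma(D+D')\Xi .
\]
After the same replacements, both expectations equal the right side of \eqref{ibp}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{psh}]
Since $F$ is the uniform limit of $F(t\,\cdot)$ as $t\uparrow1$, its composition with any holomorphic map into the set of contractions is plurisubharmonic. Let $s_1,s_2,\dots$ be the singular values of $R$. By continuity we may assume $0<s_i\le1$. If $s_1s_2<1$, the function
\[
\zeta\mapsto F\big(\diag(\zeta,s_1s_2/\zeta,s_3,\dots)\big)
\]
is subharmonic on the annulus $s_1s_2<|\zeta|<1$ and continuous on its closure. On both boundary circles it equals $F(\diag(s_1s_2,1,s_3,\dots))$. Apply the maximum principle at $\zeta=s_1$ and iterate. This proves the inequality.

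The map $B\mapsto\cR(S,B)$ is holomorphic for $\|B\|<1$, so $\tilde F$ is plurisubharmonic. It is continuous up to the boundary by \eqref{zar} and dominated convergence. It depends only on the singular values, by invariance of Haar measure.
\end{proof}

\begin{proof}[Proof of Lemma \ref{parallel}]
Let $x=(x_1,\dots,x_k)$ be the eigenvalues of $B^*B$, and let $u=|z|^2$. We prove that
\begin{equation}\label{formula}
\E\log^+\frac{|f_B|^2}u=\int_0^\infty Y_B(u,w)\frac{(1-u)\,dw}{(1+w)(u+w)},\qquad
Y_B=\prod_{i=1}^k\frac{(1-u)(1+wx_i)}{(1-ux_i)(1+w)} .
\end{equation}
Formulas of this kind were obtained by supersymmetry in \cite{SSF05}. Our derivation uses characters, in the spirit of \cite{FK07}.

The left side of \eqref{formula} is $(1-Q_B)\log(1/u)$, and the measure on the right has mass $\log(1/u)$. So $1-Q_B$ is the mean of $Y_B$ under a probability measure in $w$ that does not depend on $B$. Each $Y_B$ is nonincreasing in $w$, and $Y_{B_1\oplus B_2}=Y_{B_1}Y_{B_2}$. The lemma then follows from Chebyshev's association inequality.

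To prove \eqref{formula}, we may assume $\|B\|<1$, by continuity. Put $N=k+1$ and $D_\zeta=\zeta\oplus B$ for $|\zeta|<1$. A Schur complement gives $\det(1-\hat SD_\zeta)=(1-\zeta f_B)\det(1-\hat SD_0)$. Hence
\begin{equation}\label{logdet}
\sum_{j\ge1}\frac{\zeta^jf_B^j}j=\sum_{l\ge1}\frac{{\rm tr}(\hat SD_\zeta)^l-{\rm tr}(\hat SD_0)^l}l ,
\end{equation}
with uniform convergence in $\hat S$.

Let $s_{a,b}$ be the Schur function of the hook $(a+1,1^b)$, where $a\ge0$ and $0\le b<N$. We use the following standard identities for an $N\times N$ matrix $A$; see \cite[Chapter I]{Mac95}:
\begin{gather*}
{\rm tr}A^l=\sum_{a+b+1=l}(-1)^bs_{a,b}(A),\qquad
s_{a,b}(I_N)=\frac{(N+a)!}{(a+b+1)\,a!\,b!\,(N-1-b)!},\\
\frac{\det(1+wA)}{\det(1-uA)}=1+(u+w)\sum_{a,b}s_{a,b}(A)u^aw^b .
\end{gather*}
Schur orthogonality says that $\E\, s_\mu(\hat SA)\overline{s_\nu(\hat SA')}=\mathbf 1_{\mu=\nu}\,s_\mu(AA'^*)/s_\mu(I_N)$. Take the mean square of \eqref{logdet}, using $D_\zeta D_0^*=D_0D_0^*$ and rotation invariance of $f_B$. With $t=|\zeta|^2$ we obtain
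\begin{equation}\label{square}
\sum_{j\ge1}\frac{t^j\,\E|f_B|^{2j}}{j^2}=\sum_{a,b}c_{a,b}\big(s_{a,b}(t,x)-s_{a,b}(0,x)\big),\qquad
c_{a,b}=\frac{a!\,b!\,(N-1-b)!}{(a+b+1)(N+a)!}.
\end{equation}

Let $\chi=((1-u)/(1+w))^N$. Then $(u\partial_u+w\partial_w)\chi=-N(u+w)(1-u)^{N-1}(1+w)^{-N-1}$. Integrating by parts, with vanishing boundary terms, gives
\[
(a+b+1)\int_0^1\!\!\int_0^\infty\frac{u^aw^b\chi}{u+w}\,dw\,du
=N\int_0^1u^a(1-u)^{N-1}du\int_0^\infty\frac{w^b\,dw}{(1+w)^{N+1}}=(a+b+1)c_{a,b}.
\]
Insert this in \eqref{square}, where all terms are nonnegative. By the generating function,
\[
\sum_{a,b}\big(s_{a,b}(t,x)-s_{a,b}(0,x)\big)u^aw^b=\frac t{1-ut}\prod_{i=1}^k\frac{1+wx_i}{1-ux_i}.
\]
Comparing coefficients of $t^j$ shows that the integral of the right side of \eqref{formula} against $u^{j-1}du$ on $(0,1)$ is $\E|f_B|^{2j}/j^2$. The left side has the same integrals. Both sides are continuous in $u$ and bounded by $\log(1/u)$, so they are equal.
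\end{proof}

\begin{proof}[Proof of Lemma \ref{barrier}]
With $t=e^{-r}$,
\[
\log|z|^{-2}=4\sum_{j\ge0}\frac{t^{2j+1}}{2j+1}\le2t\big(2-\log(1-t^2)\big)\le\varphi(r).
\]

The killed semigroup of $\cL_+$ preserves nonnegative nondecreasing functions, by coupling. By Girsanov's formula, conjugating it by $xe^{x/2}$ gives, at time $s$, $e^{-s/4}$ times the semigroup of the three-dimensional Bessel process at time $2s$. That process is monotone in its starting point. So the killed semigroup preserves $\mathcal K$, and hence so does $H_n$.

Let $h_k=H_kh$. Since $h_k=\lambda_k(\lambda_k-\cL_+)^{-1}h_{k+1}$, it is $C^2$ and satisfies $\cL_+h_k=\lambda_k(h_k-h_{k+1})$. Also $h_k\to h$ locally uniformly. As $h_k\in\mathcal K$, for $x\ge4$ we have
\[
h_k'\le\Big(\frac12+\frac1x\Big)h_k\le\frac34h_k .
\]
Write $\varphi=2e^{-r}\ell$ and $w=\coth r-1>0$. Then $\ell\ge6$, $\ell'=-w$ and $\ell''=w(w+2)$. With $h_k$ evaluated at $r+4$, we find
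\begin{align*}
\cD(\varphi h_k)-\varphi\,\cL_+h_k&=h_k\,\cD\varphi+h_k'\big(2\varphi'+(2+w)\varphi\big)\\
&=2e^{-r}w\big((3-\ell)h_k+(\ell-2)h_k'\big)\le\tfrac12e^{-r}w\,(6-\ell)h_k\le0 .
\end{align*}
Thus $\cD h_k^\sharp\le\lambda_k(h_k^\sharp-h_{k+1}^\sharp)$. Lemma \ref{ladder} on the punctured disc finishes the proof.
\end{proof}

\subsection{Proofs of Theorems \ref{perc}, \ref{chain} and \ref{const}}

\begin{proof}[Proof of Theorem \ref{perc}]
Set $a_v\up=1$ at depth $L$. For $|v|<L$ set $a_v=1-\prod_c(1-a_c\up)$ and $a_v\up=\beta_{n_v}^{-\theta}a_v$. As $L\to\infty$, $a_o$ converges to the probability that the cluster of $o$ is infinite. By \eqref{beta}, $\E e^{-\tau_n/4}=1/\beta_n$.

Let $\theta=1$. Since $\cL_+e^{x/2}=-\frac14e^{x/2}$, we have $H_ne^{x/2}\le\beta_n^{-1}e^{x/2}$. Induction with \eqref{elem} gives $h_v(x)\le a_ve^{x/2}$. If there is no infinite cluster, then $\pc=0$ by \eqref{sandwich}, and the walk is recurrent.

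Now suppose there is an infinite cluster for $\theta=1+4\kappa^2$, where $\kappa>0$. Decreasing $\theta$, we may assume $\pi/\kappa>5$. Let
\[
\chi(x)=e^{(x-\pi/\kappa)/2}\sin(\kappa x)\mathbf 1_{x<\pi/\kappa}\in[0,1].
\]
This is a Dirichlet eigenfunction of $\cL_+$ on $(0,\pi/\kappa)$, with eigenvalue $-\theta/4$. Killing the diffusion at $\pi/\kappa$ as well, and using Jensen's inequality, we get
\[
H_n\chi\ge\E e^{-\theta\tau_n/4}\,\chi\ge\beta_n^{-\theta}\chi .
\]
Induction, using \eqref{elem} with $\rho=1/\chi(x)$ where $\chi(x)>0$, gives $h_v\ge a_v\chi$. So $\pc>0$ by \eqref{sandwich}, and the walk is transient. In both cases Theorem \ref{type} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{chain}]
For any $\theta\ge1$, the half-line percolates exactly when $\sum_j\log\beta_{n_j}<\infty$, that is, when $\Delta_\infty<\infty$. Theorem \ref{perc} gives the first assertion.

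Let $\Delta_\infty=\infty$. The variable $\log(\gamma_j/\gamma_j')$ has mean $-1/n_j$ and variance
\[
\sum_{k\ge n_j}k^{-2}+\sum_{k>n_j}k^{-2}\le3/n_j .
\]
Since $\sum_j(n_j\Delta_j^2)^{-1}<\infty$, Kolmogorov's strong law gives $C_j=\gamma_je^{-(1+o(1))\Delta_j}$ almost surely. For constants $c_j\in[0,1]$, the series $\sum_jc_j\gamma_j$ converges almost surely if $\sum_jc_jn_j<\infty$. Otherwise it diverges almost surely, because $\E e^{-\sum_jc_j\gamma_j}=\prod_j(1+c_j)^{-n_j}=0$. Take $c_j=e^{-\theta\Delta_j}$ and apply Theorem \ref{type}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{const}]
Theorem \ref{perc} and the quoted results of \cite{Lyo90} give everything except pure point spectrum for $m\le\beta_n$. For this we show that $\sum_vC_v<\infty$ almost surely on the unconditioned tree.

Let $\Pi_v=\prod_{o<w\le v}\gamma_w/\gamma_w'$. Since $\E(\gamma_w/\gamma_w')^{1/2}=1/\beta_n$, the sequence $\sum_{|v|=k}\Pi_v^{1/2}$ is a nonnegative supermartingale. Hence $\sup_v\Pi_v<\infty$ almost surely.

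Tilting the law of $t=\log(\gamma_w/\gamma_w')$ by $e^{t/2}$ gives a symmetric density, proportional to $\cosh^{-2n-1}(t/2)$. Let $\Sigma_k$ be the random walk with these steps, and let $V$ be the renewal measure of its ladder heights. For $a>0$,
\begin{align*}
\E\sum_v\Pi_v\mathbf 1\Big\{\max_{w\le v}\Pi_w\le e^a\Big\}
&\le\sum_{k\ge0}\E\Big[e^{\Sigma_k/2};\ \max_{j\le k}\Sigma_j\le a\Big]\\
&=\int_{[0,a]}e^{t/2}\,V(dt)\int_{[0,\infty)}e^{-t/2}\,V(dt)<\infty .
\end{align*}
The equality follows by splitting the path at its maximum and reversing the second part. Finiteness holds because $V([0,t])=O(1+t)$.

For a child $c$ of $v$ we have $C_c=\Pi_v\gamma_c$, and $\sum_c\gamma_c$ has conditional mean $mn$. So $\sum_vC_v$ is almost surely finite on $\{\sup_v\Pi_v\le e^a\}$. Letting $a\to\infty$ and applying Theorem \ref{type} completes the proof.
\end{proof}

\begin{thebibliography}{99}\small

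\bibitem{AALR79} E. Abrahams, P. W. Anderson, D. C. Licciardello and T. V. Ramakrishnan, Scaling theory of localization: absence of quantum diffusion in two dimensions, Phys. Rev. Lett. 42 (1979).

\bibitem{AL25} A. Aggarwal and P. Lopatto, Mobility edge for the Anderson model on the Bethe lattice, arXiv:2503.08949.

\bibitem{AW13} M. Aizenman and S. Warzel, Resonant delocalization for random Schr\"odinger operators on tree graphs, J. Eur. Math. Soc. 15 (2013).

\bibitem{ABK19} G. Akemann, Z. Burda and M. Kieburg, From integrable to chaotic systems: universal local statistics of Lyapunov exponents, EPL 126 (2019).

\bibitem{Res26} \emph{Anderson delocalization as resonance width condensation}, preprint, arXiv:2612.47531.

\bibitem{BCC02} E. J. Beamond, J. Cardy and J. T. Chalker, Quantum and classical localization, the spin quantum Hall effect, and generalizations, Phys. Rev. B 65 (2002).

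\bibitem{Ber75} F. A. Berezin, General concept of quantization, Comm. Math. Phys. 40 (1975).

\bibitem{BM15} H. Boumaza and L. Marin, Absence of absolutely continuous spectrum for random scattering zippers, J. Math. Phys. 56 (2015).

\bibitem{BFB97} P. W. Brouwer, K. M. Frahm and C. W. J. Beenakker, Quantum mechanical time-delay matrix in chaotic scattering, Phys. Rev. Lett. 78 (1997).

\bibitem{CS90} J. T. Chalker and S. Siak, Anderson localisation on a Cayley tree: a new model with a simple solution, J. Phys. Condens. Matter 2 (1990).

\bibitem{CMR06} J. A. Cima, A. L. Matheson and W. T. Ross, \emph{The Cauchy Transform}, Amer. Math. Soc., 2006.

\bibitem{FK60} H. Furstenberg and H. Kesten, Products of random matrices, Ann. Math. Statist. 31 (1960).

\bibitem{FK07} Y. V. Fyodorov and B. A. Khoruzhenko, On absolute moments of characteristic polynomials of a certain class of complex random matrices, Comm. Math. Phys. 273 (2007).

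\bibitem{Gu25} Y. Gu, Edge statistics for singular values of products of rectangular complex Ginibre matrices, arXiv:2507.07431.

\bibitem{HJ14} E. Hamza and A. Joye, Spectral transition for random quantum walks on trees, Comm. Math. Phys. 326 (2014).

\bibitem{IWZ90} S. Iida, H. A. Weidenm\"uller and J. A. Zuk, Statistical scattering theory, the supersymmetry method and universal conductance fluctuations, Ann. Physics 200 (1990).

\bibitem{JSW26} A. Joye, A. Schaefer and S. Warzel, Dynamical localization for general scattering quantum walks, arXiv:2602.12760.

\bibitem{Kle98} A. Klein, Extended states in the Anderson model on the Bethe lattice, Adv. Math. 133 (1998).

\bibitem{LWW23} D.-Z. Liu, D. Wang and Y. Wang, Lyapunov exponent, universality and phase transition for products of random matrices, Comm. Math. Phys. 399 (2023).

\bibitem{Lyo90} R. Lyons, Random walks and percolation on trees, Ann. Probab. 18 (1990).

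\bibitem{LP92} R. Lyons and R. Pemantle, Random walk in a random environment and first-passage percolation on trees, Ann. Probab. 20 (1992).

\bibitem{Mac95} I. G. Macdonald, \emph{Symmetric Functions and Hall Polynomials}, 2nd ed., Oxford Univ. Press, 1995.

\bibitem{Ner02} Yu. A. Neretin, Hua-type integrals over unitary groups and over projective limits of unitary groups, Duke Math. J. 114 (2002).

\bibitem{Pem88} R. Pemantle, Phase transition in reinforced random walk and RWRE on trees, Ann. Probab. 16 (1988).

\bibitem{PW23} R. Poudevigne-Auboiron and P. Wildemann, $\mathbb H^{2|2}$-model and vertex-reinforced jump process on regular trees: infinite-order transition and an intermediate phase, arXiv:2309.01221.

\bibitem{ST15} C. Sabot and P. Tarr\`es, Edge-reinforced random walk, vertex-reinforced jump process and the supersymmetric hyperbolic sigma model, J. Eur. Math. Soc. 17 (2015).

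\bibitem{SZ19} C. Sabot and X. Zeng, A random Schr\"odinger operator associated with the vertex reinforced jump process on infinite graphs, J. Amer. Math. Soc. 32 (2019).

\bibitem{Sad16} C. Sadel, Anderson transition at two-dimensional growth rate on antitrees and spectral theory for operators with one propagating channel, Ann. Henri Poincar\'e 17 (2016).

\bibitem{Sad21} C. Sadel, Transfer matrices for discrete Hermitian operators and absolutely continuous spectrum, arXiv:1903.10114.

\bibitem{SSF05} D. V. Savin, H.-J. Sommers and Y. V. Fyodorov, Universal statistics of the local Green's function in wave chaotic systems with absorption, JETP Lett. 82 (2005).

\bibitem{Sha83} B. Shapiro, Quantum conduction on a Cayley tree, Phys. Rev. Lett. 50 (1983).

\bibitem{SW86} B. Simon and T. Wolff, Singular continuous spectrum under rank one perturbations and localization for random Hamiltonians, Comm. Pure Appl. Math. 39 (1986).

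\end{thebibliography}

\end{document}
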